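\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\DeclareMathOperator{\cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Proof of the Extreme Value Limit\\ for Sequential Outlier Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The outlier test of Heinrichs, Bastian and Dette rests on an extreme value limit for the residuals of a one-sided trend estimator. An elementary proof of this limit is given. The strong Gaussian approximation and the extreme value theory of Gaussian processes in the original argument are replaced by a telescoping inequality for the Shiryaev--Roberts statistic. The moment and mixing assumptions are unchanged, and the bandwidth condition is weakened. The original proof implicitly uses complete, uncontaminated estimation windows. Examples show that some condition on the windows is necessary, and incomplete windows are treated as well.
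\end{abstract}

\noindent\textbf{Keywords:} Outlier detection, Strong mixing, Shiryaev--Roberts statistic, Extremal index

\noindent\textbf{MSC Class:} 62M10, 60G70, 60E15

\section{Introduction}

Sensor readings often fluctuate around a slowly drifting level, and a monitoring system has to decide whether each new reading is faulty as it arrives. \citet{hbd} subtract a one-sided estimate of the level and compare the residual with an extreme value quantile. Their main result, Theorem~5, justifies this rule: the largest of $n$ consecutive absolute residuals has the same limit law as the largest of $n$ absolute errors.

Their proof has four ingredients. The limit law for the errors is quoted from the theory of the extremal index \citep[Theorem~10.4]{beirlant}. The estimator is expanded in terms of an equivalent kernel. The partial sums of the errors are strongly approximated by a Gaussian process. Finally, a Gumbel limit is obtained for the supremum of the smoothed process. The last two steps are the deep ones, and they are carried out by analogy with \citet{bdh}.

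In this paper we prove the limit law for the errors directly and dispense with the other three ingredients. Summation by parts bounds the noise of the estimator by the largest sum of errors over a short interval. After blocking and exponentiation, sums over intervals become products of consecutive factors $\xi_j\ge 0$, and all these products are dominated by the single recursion
\[
R_0=0,\qquad R_j=(1+R_{j-1})\,\xi_j .
\]
Until it first exceeds a threshold, $R_j$ is bounded. The covariance inequality for bounded variables therefore controls each step, and the resulting estimates telescope. In the setting of the original proof, two classical covariance inequalities are the only results that we quote.

\medskip\noindent
\textbf{Related Work}\quad Uniform bounds for kernel smoothers of dependent data are mostly obtained in one of two ways, by Gaussian approximation or by a deviation inequality.

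The first route is that of \citet{bdh} and \citet{hbd}, and \citet{h26} recently followed it for another one-sided estimator. It identifies the distribution of the estimation error, whereas the outlier test only needs its order.

The second route was taken by \citet{hansen} for random designs and by \citet{mt} for fixed designs. Theorem~1 of the latter paper does not cover the present setting, since it needs a kernel without jumps and excludes some of the bandwidths allowed here. The closest result to our bound on sums over intervals (Proposition~\ref{prop:incr}) is the Fuk--Nagaev inequality of \citet[Theorem~6.2]{rio}, from which that bound could also be deduced. Rio's proof couples blocks of observations with independent copies. \citet{dm} obtain a related inequality by martingale approximation and a Rosenthal-type inequality. Our contribution is a proof that needs neither device, and we do not claim the bound itself as new.

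Several of our ideas are borrowed. Splitting a sum into alternating blocks and exponentiating is Bernstein's method. The recursion is the change detection statistic of \citet{shiryaev} and \citet{roberts}. If the factors have conditional mean at most one, then $R_j-j$ is a supermartingale, which is the standard way to control its false alarms \citep[see][]{srr}. Lemma~\ref{lem:sr} adapts this argument to strong mixing, and we are not aware of an earlier use of it for this purpose. For the maximum of the errors, we use the classical blocking argument of \citet{loynes} and \citet{leadbetter}.

\section{Methodology}

\subsection{The Testing Problem}

The observations are
\[
X_i=\mu\big(\tfrac in\big)+\eps_i+c_i,\qquad i\in\N=\{1,2,\dots\},
\]
with a smooth trend $\mu:\R\to\R$ and stationary errors $\eps_i$. Time $i$ carries an outlier if $c_i\neq0$. The aim is to test $c_i=0$ for $i=k+1,\dots,k+n$, using only data up to time $i$ and controlling the probability of any false rejection.

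\subsection{Mathematical Preliminaries}

For a kernel $K$ and a bandwidth $h$, let $\hat\mu_h(t)$ be the intercept $\beta_0$ of the minimizer of
\[
\sum_{i\in\N}\Big(X_i-\beta_0-\beta_1\big(\tfrac in-t\big)\Big)^2K\big(\tfrac{i-nt}{nh}\big).
\]
Given bandwidths $h_n\to0$, the trend is estimated by the Jackknife combination $\tilde\mu_n=2\hat\mu_{h_n/\sqrt2}-\hat\mu_{h_n}$ \citep{ss}. We write $m=nh_n$ for the length of the estimation window.

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, put $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\pr(A\cap B)-\pr(A)\pr(B)|$. If $U$ is $\mathcal A$-measurable and $V$ is $\mathcal B$-measurable, the inequalities of \citet{ibragimov} and \citet{davydov} state that
\begin{align}
|\cov(U,V)|&\le4\,\alpha(\mathcal A,\mathcal B)\,\|U\|_\infty\|V\|_\infty,\label{eq:ibr}\\
|\cov(U,V)|&\le12\,\alpha(\mathcal A,\mathcal B)^{1/2}\,\|U\|_4\|V\|_4,\label{eq:dav}
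\end{align}
whenever the norms are finite. The mixing coefficients of the errors are the non-increasing numbers $\alpha(\ell)=\alpha\big(\sigma(\eps_i:i\le0),\sigma(\eps_i:i>\ell)\big)$. The following assumptions are those of \citet{hbd}.

\begin{assumption}\label{ass:K}
$K$ is a probability density that vanishes outside $[-1,0]$ and is Lipschitz on $(-1,0)$.
\end{assumption}

\begin{assumption}\label{ass:mu}
The derivative $\mu''$ exists and is Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:eps}
The sequence $(\eps_i)_{i\in\Z}$ is strictly stationary and has mean zero.
\begin{enumerate}
\item[(i)] For some $\delta>0$, we have $\ex|\eps_0|^{4+\delta}<\infty$ and $\sum_{\ell\ge1}\alpha(\ell)^{1/6-1/\delta}<\infty$.
\item[(ii)] There are $a_n>0$, $b_n\in\R$ and a generalized extreme value distribution function $\Gc$ such that, with $u_n(x)=a_nx+b_n$,
\[
\pr\big(|\eps_0|\le u_n(x)\big)^n\to\Gc(x)\qquad\text{for all }x\in\R .
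\]
For some $x_0$ with $0<\Gc(x_0)<1$, the probability $\pr(\max_{1\le i\le n}|\eps_i|\le u_n(x_0))$ converges. Moreover, $a_n=a_1n^\gamma$ and $b_n=b_1+a_1(n^\gamma-1)/\gamma$ for some $\gamma\in\R$, where the quotient means $\log n$ if $\gamma=0$.
\end{enumerate}
\end{assumption}

\begin{remark}
The series in (i) can converge only if its exponent is positive, so $\delta>6$ and $\alpha(\ell)\to0$. The requirement $0<\Gc(x_0)<1$ is left implicit by \citet{hbd}. It is the usual hypothesis for the existence of an extremal index, and convergence at a point with $\Gc(x_0)=1$ would be automatic. The formulas for $a_n$ and $b_n$ are their scaling relations with $r=1$. We use them only in case (b) below.
\end{remark}

\subsection{Critical Values}

The critical values of the test are calibrated by the next theorem. Both limits are asserted for every $x$ at which $\Gc^\rho(x)$ is not the undefined expression $0^0$.

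\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:eps} holds.
\begin{enumerate}
\item There is a $\rho\in[0,1]$ such that, for every $k$,
\[
\lim_{n\to\infty}\pr\Big(\max_{k<i\le k+n}|\eps_i|\le a_nx+b_n\Big)=\Gc^\rho(x).
\]
\item Suppose also that Assumptions~\ref{ass:K} and~\ref{ass:mu} hold, that $c_i=0$ for $k<i\le k+n$, and that
\begin{equation}\label{eq:rate}
r_n:=h_n^3+\sqrt{\frac{\log n}{nh_n}}+\frac{n^{1/6}}{nh_n}=o(a_n).
\end{equation}
Then
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\pr\Big(\max_{k<i\le k+n}\big|X_i-\tilde\mu_n(\tfrac in)\big|\le a_nx+b_n\Big)=\Gc^\rho(x)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] Complete windows: $m\le k=\Oc(n)$ and $\sum_{k-m<i\le k}|c_i|=o_\pr(ma_n)$.
\item[(b)] Start of the sample: $k\in\N$ and $c_1,\dots,c_k$ do not depend on $n$, $\gamma\ge0$, and $K$ is bounded away from zero on some interval $[-\eta,0]$ with $\eta>0$.
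\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}~
\begin{enumerate}
\item \citet{hbd} assume
\begin{equation}\label{eq:old}
h_n^3+\sqrt{\frac{|\log h_n|}{nh_n}}+\frac1{nh_n^{5/4}}=o(a_n),
\end{equation}
which implies \eqref{eq:rate}. Indeed, if $h_n\le n^{-1/8}$, then $\log n\le8|\log h_n|$. Otherwise, $\sqrt{\log n/(nh_n)}\le n^{-7/16}\sqrt{\log n}=\Oc(h_n^3)$. The last term of $r_n$ is a geometric mean of two terms that are $o(a_n)$:
\[
\frac{n^{1/6}}{nh_n}=\Big(\frac1{\sqrt{nh_n}}\Big)^{1/3}\Big(\frac1{nh_n^{5/4}}\Big)^{2/3}.
\]
The converse fails. For constant $a_n$, condition \eqref{eq:old} means $m/n^{1/5}\to\infty$, while \eqref{eq:rate} means $m/n^{1/6}\to\infty$.

\item The original statement mentions neither (a) nor (b). Its proof, however, expands the estimator on an interval to the right of $h_n$ and includes no contamination term, so it works within case (a). Section~\ref{sec:examples} shows that the statement is false without a condition on the windows. Case (b) covers its literal reading with fixed $k$ when $\gamma\ge0$, for kernels such as the one-sided quartic kernel used in that paper.

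\item In case (a), $k=\Oc(n)$ serves only to bound $\mu''(i/n)$ and can be dropped if $\mu''$ is bounded. The condition $k\ge m$ serves only to make the windows complete. If the estimator may also use observations with $i\le0$, the same proof applies to every fixed $k$.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

The following examples are not needed for the proof. They show that the contamination bound in (a) and the conditions on $\gamma$ and $K$ in (b) cannot be omitted. In each of them $\mu=0$, $h_n=n^{-1/7}$, the errors are independent and symmetric, and Assumptions~\ref{ass:K}--\ref{ass:eps} and \eqref{eq:old} hold.

\medskip\noindent
\emph{Bounded errors.} Let $K=\mathbf 1_{[-1,0]}$ and $\pr(|\eps_0|>1-s)=s^3$ for $s\in[0,1]$. Then $\gamma=-1/3$, $a_n=n^{-1/3}/3$ and $b_n=1-n^{-1/3}$, so that $u_n(3)=1$ and $\Gc(3)=1$. Fix $k$, let there be no outliers, and put $i=k+8$. For large $n$, both local fits at time $i$ equal the ordinary least squares line for $X_1,\dots,X_i$. The residual is then a fixed combination $\sum_jd_j\eps_{i-j}$ with $\sum_jd_j=0$ and $d_0=1-\frac{4i-2}{i(i+1)}>\frac12$. Thus $\sum_j|d_j|>1$, and the residual exceeds $1$ with a positive probability that does not depend on $n$. So \eqref{eq:limit} fails at $x=3$.

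\medskip\noindent
\emph{An earlier outlier.} In the same model, take $k=n$ and a single outlier $c_k=n^2$. By \eqref{eq:weights} below, the weight of $X_k$ in $\tilde\mu_n(\frac{k+1}n)$ is asymptotic to $4(2\sqrt2-1)/m$. The residual at time $k+1$ diverges, and \eqref{eq:limit} fails again.

\medskip\noindent
\emph{A kernel that is flat at zero.} Let $K(y)$ be proportional to $e^{1/y}$ on $[-1,0)$, with $K(0)=0$. Let $|\eps_0|$ be standard exponential, so that $u_n(x)=x+\log n$. Take $k=2$, no outliers, and $i=\lfloor m^{1/3}\rfloor$. In both fits at time $i$, the kernel weights of $X_1$ and $X_2$ exceed all others by a factor of at least $e^{i/\sqrt2}$. The line through these two observations has an unweighted residual sum of squares of order $\Oc_\pr(i^3)$. Comparison with this line shows that both fitted lines pass within $o_\pr(1/i)$ of $X_1$ and $X_2$. Hence $\tilde\mu_n(\frac in)=X_1+(i-1)(X_2-X_1)+o_\pr(1)$. Since $i/\log n\to\infty$, the probability in \eqref{eq:limit} tends to zero for every $x$.

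\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\emph{Part 1.} By stationarity, it suffices to consider $M_n=\max_{1\le i\le n}|\eps_i|$. Put $\bar F(u)=\pr(|\eps_0|>u)$ and $\tau=-\log\Gc$. Taking logarithms in Assumption~\ref{ass:eps}(ii) gives
\begin{equation}\label{eq:tail}
n\bar F(u_n(x))\to\tau(x)\qquad\text{if }\Gc(x)>0 .
\end{equation}
By the union bound, adding or deleting $o(n)$ indices therefore changes the probability that a maximum stays below $u_n(x)$ by $o(1)$.

Fix $x$ with $0<\Gc(x)<1$, and let $f_n(s)=\pr(M_{\lfloor sn\rfloor}\le u_n(x))$ for $s>0$. Inserting a gap of $\lfloor\sqrt n\rfloor$ indices between two stretches of lengths $\lfloor sn\rfloor$ and $\lfloor s'n\rfloor$, and using $\alpha(\lfloor\sqrt n\rfloor)\to0$, we obtain
\begin{equation}\label{eq:mult}
f_n(s+s')=f_n(s)f_n(s')+o(1).
\end{equation}
Let $p=\lim_n\pr(M_n\le u_n(x_0))$, $s_0=\tau(x_0)/\tau(x)$ and $N=\lfloor s_0n\rfloor$. By \eqref{eq:tail},
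\[
\big|f_n(s_0)-\pr(M_N\le u_N(x_0))\big|\le N\big|\bar F(u_n(x))-\bar F(u_N(x_0))\big|\to0,
\]
so $f_n(s_0)\to p$. Now \eqref{eq:mult} gives $f_n(ys_0)\to p^y$ for rational $y>0$, and monotonicity extends this to all $y>0$. The union bound yields $p^y\ge1-y\tau(x_0)$, and letting $y\downarrow0$ shows that $p\ge e^{-\tau(x_0)}$. Thus $p=e^{-\rho\tau(x_0)}$ for a $\rho\in[0,1]$ that does not depend on $x$. The choice $y=1/s_0$ gives $f_n(1)\to\Gc^\rho(x)$.

If $\Gc(x)=1$, the claim follows from \eqref{eq:tail} and the union bound. If $\Gc(x)=0$ and $\rho>0$, it follows from monotonicity in $x$ and continuity of $\Gc$.

\medskip\noindent
\emph{Part 2.} We first check that $m\to\infty$. If $0<\Gc(x)<1$, then \eqref{eq:tail} and Markov's inequality for $\eps_0^6$ give $0\le u_n(x)=\Oc(n^{1/6})$ for large $n$. Subtracting two such levels shows that $a_n=\Oc(n^{1/6})$. Since $n^{1/6}/m=o(a_n)$, it follows that $m\to\infty$.

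Consider case (a). By Proposition~\ref{prop:weights} below, $\tilde\mu_n(\frac in)=\sum_{0\le j\le m}w_jX_{i-j}$ for $i>m$, where the weights, extended by zero for $j>m$, satisfy
\begin{equation}\label{eq:w}
\sum_{j\ge0}w_j=1,\quad\sum_{j\ge0}jw_j=0,\quad\sum_{j\ge0}j^2w_j=\Oc(m),\quad\sum_{j\ge0}|w_j-w_{j+1}|=\Oc(1/m).
\end{equation}
The last bound implies $\max_j|w_j|=\Oc(1/m)$. With summation by parts in the noise term, the estimation error $\Delta_i=\tilde\mu_n(\frac in)-\mu(\frac in)$ becomes
\begin{equation}\label{eq:decomp}
\Delta_i=\sum_jw_j\Big(\mu\big(\tfrac{i-j}n\big)-\mu\big(\tfrac in\big)\Big)+\sum_j(w_j-w_{j+1})(\eps_{i-j}+\dots+\eps_i)+\sum_jw_jc_{i-j}.
\end{equation}
We bound the three terms uniformly in $k<i\le k+n$. By Taylor's formula and \eqref{eq:w}, the first is $\Oc(m/n^2+h_n^3)$, and $m/n^2\le1/m$ for large $n$. The second involves sums of at most $2m$ consecutive errors, all within a stretch of at most $2n$ indices. By \eqref{eq:w}, stationarity and Proposition~\ref{prop:incr} below, it is $\Oc_\pr\big((\sqrt{m\log n}+n^{1/6})/m\big)$. The third is $o_\pr(a_n)$ by the hypothesis of case (a). Hence
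\[
\Big|\max_{k<i\le k+n}\big|X_i-\tilde\mu_n(\tfrac in)\big|-\max_{k<i\le k+n}|\eps_i|\Big|\le\max_{k<i\le k+n}|\Delta_i|=\Oc_\pr(r_n)+o_\pr(a_n)=o_\pr(a_n).
\]
Since $\Gc^\rho$ is defined and continuous in a neighborhood of $x$, Part~1 gives \eqref{eq:limit}. The modifications for case (b) are in Section~\ref{sec:start}. \qed

\subsection{Sums over Short Intervals}

\begin{lemma}\label{lem:sr}
Let $\xi_1,\dots,\xi_n$ take values in $[0,e]$. Suppose that $\ex\xi_j\le1$ and $\alpha\big(\sigma(\xi_1,\dots,\xi_{j-1}),\sigma(\xi_j)\big)\le\alpha_*$ for all $j$. Then, for $L>0$,
\[
\pr\Big(\max_{1\le i\le j\le n}\xi_i\cdots\xi_j>L\Big)\le\frac nL+11n\alpha_* .
\]
\end{lemma}

\begin{proof}
Let $R_0=0$ and $R_j=(1+R_{j-1})\xi_j=\sum_{i\le j}\xi_i\cdots\xi_j$. Let $T$ be the first $j$ with $R_j>L$, or $\infty$ if there is none. It suffices to bound $\pr(T\le n)$. The variables $V_j=R_j\mathbf 1\{T>j\}$ lie in $[0,L]$ and satisfy
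\[
V_j+L\,\mathbf 1\{T=j\}\le(1+V_{j-1})\,\xi_j,
\]
because the left side is zero if $T<j$ and the right side is $R_j$ if $T\ge j$. As $V_{j-1}$ is a function of $\xi_1,\dots,\xi_{j-1}$, taking expectations and applying \eqref{eq:ibr} gives
\[
\ex V_j+L\,\pr(T=j)\le1+\ex V_{j-1}+4eL\alpha_* .
\]
Sum over $j$, and use $V_0=0\le V_n$ and $4e<11$.
\end{proof}

\begin{proposition}\label{prop:incr}
Under Assumption~\ref{ass:eps}(i), for any sequence $m=m_n\ge1$,
\[
\max_I\Big|\sum_{i\in I}\eps_i\Big|=\Oc_\pr\big(\sqrt{m\log n}+n^{1/6}\big),
\]
where $I$ ranges over the intervals in $\{1,\dots,2n\}$ with at most $2m$ elements.
\end{proposition}

\begin{proof}
Put
\[
\theta=\frac16-\frac1\delta,\qquad\ell=\lceil n^\theta\rceil,\qquad t=\frac{\log n}{\sqrt{m\log n}+n^{1/6}} .
\]
The sequence $\alpha(j)^\theta$ is non-increasing and summable, hence $o(1/j)$. Therefore $n\alpha(\ell)\to0$. Moreover, $\ell t\le2n^{-1/\delta}\log n$, so the event $A=\{\ell t\max_{1\le i\le2n}|\eps_i|\le1\}$ satisfies
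\[
\pr(A^c)\le2n(\ell t)^{4+\delta}\,\ex|\eps_0|^{4+\delta}=\Oc\big(n^{-4/\delta}(\log n)^{4+\delta}\big)\to0 .
\]
By \eqref{eq:dav}, $v=\sum_{i\in\Z}|\cov(\eps_0,\eps_i)|$ is finite. The block sums $Y_j=\eps_{(j-1)\ell+1}+\dots+\eps_{j\ell}$ are centered and satisfy $\ex Y_j^2\le v\ell$. Define
\[
\xi_j=\exp\big(\min\{tY_j,1\}-t^2v\ell\big)\in[0,e],\qquad j=1,\dots,2n .
\]
Since $e^{\min\{y,1\}}\le1+y+y^2$ for all real $y$, we have $\ex\xi_j\le(1+t^2v\ell)e^{-t^2v\ell}\le1$.

Apply Lemma~\ref{lem:sr} with $L=n^2$ and $\alpha_*=\alpha(\ell)$, once to the odd and once to the even indices $j$. With probability tending to one, $A$ occurs and every product of consecutive factors in either subsequence is at most $n^2$. On this event, consider an interval $I$. It consists of at most $2m/\ell$ complete blocks and at most two shorter pieces. On $A$, the complete blocks satisfy $tY_j\le1$, and each shorter piece contributes at most $1$ to $t\sum_{i\in I}\eps_i$. Taking logarithms of the two products over the odd and the even complete blocks gives
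\[
t\sum_{i\in I}\eps_i\le4\log n+2vt^2m+2\le(4+2v)\log n+2,
\]
where we used $t^2m\le\log n$. The same argument applies to $(-\eps_i)_{i\in\Z}$, and division by $t$ completes the proof.
\end{proof}

\subsection{Jackknife Weights}

\begin{proposition}\label{prop:weights}
Let Assumption~\ref{ass:K} hold and $m\to\infty$. For large $n$, there are weights $w_j$ satisfying \eqref{eq:w} such that $\tilde\mu_n(\frac in)=\sum_{0\le j\le m}w_jX_{i-j}$ for all $i>m$.
\end{proposition}

\begin{proof}
Let $g\in\{m,m/\sqrt2\}$. The normal equations give $\hat\mu_{g/n}(\frac in)=\sum_{0\le j<i}w_j(g)X_{i-j}$ with
\begin{equation}\label{eq:weights}
w_j(g)=\frac1d\,\frac{s_2-s_1j/d}{s_0s_2-s_1^2}\,K\big(-\tfrac jg\big),\qquad s_\nu=\frac1d\sum_{0\le j<i}\big(\tfrac jd\big)^\nu K\big(-\tfrac jg\big),
\end{equation}
provided that $s_0s_2-s_1^2>0$. The scale $d>0$ cancels, and here we choose $d=g$. For $i>m$, the weights do not depend on $i$.

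The functions $y\mapsto y^\nu K(-y)$ have bounded variation. Hence $s_\nu=\kappa_\nu+\Oc(1/m)$ for $\nu\le3$, where $\kappa_\nu=\int_0^1y^\nu K(-y)\,\mathrm dy$. The number $\kappa_0\kappa_2-\kappa_1^2$ is the variance of a distribution with a density, so it is positive. It follows that $\sum_j|w_j(g)-w_{j+1}(g)|=\Oc(1/m)$. Directly from \eqref{eq:weights},
\[
\sum_jw_j(g)=1,\qquad\sum_jjw_j(g)=0,\qquad\sum_jj^2w_j(g)=g^2\,\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2}=Bg^2+\Oc(m),
\]
where $B$ depends only on $K$. For $w_j=2w_j(m/\sqrt2)-w_j(m)$, the terms containing $B$ cancel, which proves \eqref{eq:w}.
\end{proof}

\subsection{Incomplete Windows}\label{sec:start}

It remains to prove case (b), which has no counterpart in the original proof. For $m<i\le k+n$, the bounds for \eqref{eq:decomp} still apply, and its third term is $\Oc_\pr(1/m)$. Thus $\max_{m<i\le k+n}|\Delta_i|=o_\pr(a_n)$.

For $2\le i\le m$, use \eqref{eq:weights} with $d=i$. Let $\kappa=\inf_{[-\eta,0]}K>0$ and $J=\min\{i,\lceil\eta g\rceil\}$. For large $n$, we have $J\ge\max\{2,\eta i/2\}$, so
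\[
s_0s_2-s_1^2=\frac1{i^4}\sum_{0\le j<j'<i}(j-j')^2K\big(-\tfrac jg\big)K\big(-\tfrac{j'}g\big)\ge\frac{\kappa^2J^2(J^2-1)}{12\,i^4}
\]
is bounded away from zero, uniformly in $i$ and $n$. Also, $s_\nu\le\sup K$. The weights, extended by zero for $j\ge i$, therefore sum to one and have total variation $\Oc(1/i)$. Since $\mu$ is Lipschitz on $[0,1]$, the decomposition \eqref{eq:decomp} gives a constant $C$ with
\[
|\Delta_i|\le C(h_n+Z_i),\qquad Z_i=\frac1i\Big(\max_{1\le j\le i}|\eps_1+\dots+\eps_j|+\sum_{j=1}^k|c_j|\Big).
\]
A stationary, strongly mixing sequence is ergodic. By Birkhoff's theorem, $(\eps_1+\dots+\eps_i)/i\to0$ almost surely, and hence $Z_i\to0$ almost surely.

Fix $x$ with $\Gc(x)>0$. Then $u_n(x)\to\infty$. This is clear if $\gamma=0$. If $\gamma>0$, we have $u_n(x)=b_1-a_1/\gamma+a_1n^\gamma(x+1/\gamma)$. Choose $x'<x$ with $\Gc(x')>0$. By \eqref{eq:tail}, $u_n(x')$ is eventually non-negative, so $x>x'\ge-1/\gamma$, as required.

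Let $q_n=\lfloor\min\{m,\sqrt{u_n(x)}\}\rfloor$, so that $q_n\to\infty$ and $q_n=o(n)$. The absolute residuals with $k<i\le q_n$ are bounded by
\[
\sum_{i=1}^{q_n}|\eps_i|+C\Big(h_n+\sup_iZ_i\Big)=\Oc_\pr(q_n)=o_\pr(u_n(x)),
\]
so they stay below $u_n(x)$ with probability tending to one. For the remaining indices, $\max_{q_n<i\le k+n}|\Delta_i|=o_\pr(a_n)$, because $Z_i\to0$ and $a_n\ge a_1$. Deleting $o(n)$ indices does not change the limit in Part~1, so \eqref{eq:limit} follows as in Section~\ref{sec:mainproof}. If $\Gc(x)=0$ and $\rho>0$, it follows by monotonicity in $x$. \qed

\end{document}
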